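\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\renewcommand{\v}[1]{\underline{\smash{#1}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\indicator}{\mathbb{I}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\off}{\mathsf{o}}
\newcommand{\mix}{\mathsf{m}}
\DeclareMathOperator{\red}{red}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}

\begin{document}

\title{When Are Kernels for Hierarchical Parameter Spaces\\ Sums of Shared Components?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that the valid combinations of the Hutter--Osborne kernels all split into independent shared components if and only if the hierarchy is laminar. Analytic combinations always split, but smooth ones can exceed a variance bound that splitting imposes, by a factor that we determine exactly for every hierarchy and that can be exponential in the number of parameters.
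\end{abstract}

\section{Introduction}

Let $\sX=\prod_{i=1}^D\sX_i$ be a hierarchical parameter space in the sense of Hutter and Osborne \cite{HO}. Write $\sR$ for its set of real dimensions, each rescaled to $[0,1]$. The other dimensions are categorical, and we call a joint setting $c$ of them a \emph{branch}. The branch $c(\v{x})$ of an input determines its set of active real dimensions, $A(\v{x})=A_{c(\v{x})}\subseteq\sR$. For $i\in\sR$, the pseudometric of \cite{HO} is
\[
d_i(\v{x},\v{x}')=\begin{cases}
0 & \text{if $i$ is active in neither input,}\\
\omega_i & \text{if $i$ is active in exactly one,}\\
2\omega_i\sin\bigl(\tfrac{\pi}{2}\rho_i|x_i-x_i'|\bigr) & \text{if $i$ is active in both.}
\end{cases}
\]
We fix any $\omega_i>0$ and $\rho_i\in(0,1]$. For categorical $i$, we only use that $d_i$ depends on the two branches alone. A \emph{kernel} is always real, symmetric and positive semi-definite.

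In \cite{HO}, individual kernels $k_i=\kappa(d_i)$ are assembled by a sum, a product, ``or any other permitted combination''. We ask whether the other combinations can share information between branches in a way that sums and products cannot.

\begin{define}
A kernel $k$ on $\sX$ is
\begin{itemize}
\item a \emph{permitted combination} if $k=F(d_1^2,\dots,d_D^2)$ for some function $F$;
\item \emph{blind} if $k(\v{x},\v{x}')$ depends on neither $x_i$ nor $x_i'$ whenever $i\in\sR$ is inactive in at least one of the two inputs;
\item \emph{modular} if $k=\sum_{S\subseteq\sR}k_S$, where each $k_S$ is a kernel that depends on an input only through $(c(\v{x}),\v{x}_S)$ and vanishes unless $S\subseteq A(\v{x})\cap A(\v{x}')$.
\end{itemize}
\end{define}

For the exponentiated quadratic and rational quadratic $\kappa$, the quantities $k_i$ and $d_i^2$ are analytic functions of each other, so it does not matter which of them we combine. Permitted combinations and modular kernels are both blind. Modularity says that a Gaussian process $g$ with covariance $k$ is a sum of independent components $g_S$, each shared among the branches in which all of $S$ is active. The answer to our question depends on the following feature of the hierarchy.

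\begin{define}
Let $E_i=\{c: i\in A_c\}$. The space $\sX$ is \emph{laminar} if any two of the sets $E_i$, $i\in\sR$, are nested or disjoint. Its \emph{width} $w$ is the largest $N$ for which there are branches $c_0,\dots,c_N$ such that the sets
\begin{equation}\label{eq:traces}
S_a=A_{c_0}\cap A_{c_a},\qquad a=1,\dots,N,
\end{equation}
are pairwise incomparable under inclusion.
\end{define}

We have $w=1$ if and only if $\sX$ is laminar: each fails exactly when, for some $i$ and $j$, there are branches activating both, $i$ but not $j$, and $j$ but not $i$. Networks of variable depth \cite{Swersky} and tree-structured spaces \cite{Jenatton,MB} are laminar. By contrast, $n$ real parameters with independent on/off switches have width $\binom{n}{\lfloor n/2\rfloor}$, by Sperner's theorem.

We detect failures of modularity by asking how many times over the same quantity can be explained.

\begin{define}\label{def:red}
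Take any branches $c_0,\dots,c_N$, with $S_a$ as in \eqref{eq:traces}. A \emph{contrast} is a finitely supported signed measure $L$ on branch $c_0$ that annihilates every function of $\v{x}_{S_a\cap S_b}$, for all $a\neq b$. For a centred Gaussian process $g$ with covariance $k$, and a contrast with $Lg=\int g\,dL\neq0$, let
\[
r_a=\frac{\operatorname{Var}\mathbb{E}[Lg\mid g\text{ on branch }c_a]}{\operatorname{Var}Lg}.
\]
The \emph{redundancy} $\red(k)$ is the supremum of $\sum_{a=1}^N r_a$ over all these choices, with $\red(0)=0$.
\end{define}

\begin{thm}\label{thm:main}
Let $\sX$ be any hierarchical parameter space.
\begin{enumerate}
\item[(a)] If $\sX$ is laminar, every blind kernel is modular, with at most $|\sR|+1$ components.
\item[(b)] Every permitted combination with real-analytic $F$ is modular.
\item[(c)] Modular kernels have $\red(k)\le1$, and blind kernels have $\red(k)\le w$. The supremum of $\red(k)$ over permitted combinations with $F\in C^\infty$ equals $w$.
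\end{enumerate}
In particular, all permitted combinations are modular if and only if $\sX$ is laminar.
\end{thm}

Blindness is the design requirement of \cite{HO} and of Swersky et al.\ \cite{Swersky}. Later work constructs further kernels \cite{Jenatton,ZH,MB} (see \cite{Saves} for a survey), but we know of no description of all the kernels that meet the requirement. The closest general result is that of Agler et al.\ \cite{AHMR}: the positive semi-definite matrices with zeros at the non-edges of a graph all split over its cliques exactly when the graph is chordal. Drton and Yu \cite{DY} interpret this through hidden variables and derive inequalities for the matrices that split. On a finite grid, blindness is a pattern of zeros in a suitable basis, so part (a) is a relative of that theorem. The entries of a permitted combination, however, also satisfy many equalities, which the chordal theory does not address. These equalities force modularity in (b), and meeting them is the main work in (c). There we borrow Rudin's device \cite{Rudin} of passing from a grid to a box by means of narrow bumps. He used it to obtain positive definite functions on a square that do not extend to the plane. Non-modularity is a stronger property than non-extendability (Proposition \ref{prop:analytic}), and does not follow from his examples, since on a single branch every blind kernel is modular.

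Throughout, we regard the $g(\v{x})$ as vectors with inner products $k(\v{x},\v{x}')$, and write $H$ for their closed span. Conditional expectations are then orthogonal projections. We start with a criterion for modularity.

\begin{prop}\label{prop:proj}
Suppose that there are commuting orthogonal projections $P_i$, $i\in\sR$, on $H$ such that $P_ig(\v{x})$ does not depend on $x_i$, and $P_ig(\v{x})=g(\v{x})$ whenever $i\notin A(\v{x})$. Then $k$ is modular.
\end{prop}
\begin{proof}
The projections $Q_S=\prod_{i\in S}(I-P_i)\prod_{i\notin S}P_i$ are mutually orthogonal and sum to $I$. Hence $k=\sum_Sk_S$, where $k_S(\v{x},\v{x}')=\langle Q_Sg(\v{x}),Q_Sg(\v{x}')\rangle$. Any factor of $Q_S$ may be applied first. So $Q_Sg(\v{x})$ does not depend on $x_i$ for $i\notin S$, and it vanishes if some $i\in S$ is inactive.
\end{proof}

The next three sections prove parts (a), (b) and (c) in turn.

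\section{Laminar Hierarchies}

For $i\in\sR$, let $\mathrm{up}(i)=\{j\in\sR:E_j\supseteq E_i\}$ be the set of real dimensions that are active whenever $i$ is. In a tree-structured space, these are the parameters on the path from the root to $i$. The additive kernel of Ma and Blaschko \cite{MB} has one component per vertex. We show that allowing each component to depend on the branch and on the whole path already gives every blind kernel.

\begin{prop}\label{prop:laminar}
If $\sX$ is laminar, every blind kernel is modular, with $k_S=0$ unless $S=\emptyset$ or $S=\mathrm{up}(i)$ for some $i$.
\end{prop}
\begin{proof}
Call $g(\v{x})-g(\v{x}')$ a \emph{$j$-increment} if $\v{x}$ and $\v{x}'$ differ only in the real dimension $j$. By blindness, it is orthogonal to every $g(\v{x}'')$ with $j\notin A(\v{x}'')$. If $j\notin A(\v{x})$, it is orthogonal to all of $H$, and so is zero.

Let $V_i$ be the closed span of the $j$-increments, over all $j$ with $E_j\subseteq E_i$, and let $P_i$ project onto $V_i^\perp$. As $V_i$ contains the $i$-increments, $P_ig(\v{x})$ does not depend on $x_i$. If $i\notin A(\v{x})$, then every such $j$ is inactive in $\v{x}$, so $g(\v{x})\perp V_i$ and $P_ig(\v{x})=g(\v{x})$. By Proposition \ref{prop:proj}, it suffices to check that any $P_i$ and $P_j$ commute.

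\medskip\noindent Case 1: $E_i$ and $E_j$ are nested, say $E_i\subseteq E_j$. Then $V_i\subseteq V_j$, so the projections commute, and $(I-P_i)P_j=0$.

\medskip\noindent Case 2: $E_i\cap E_j=\emptyset$. The non-zero increments spanning $V_j$ lie on branches in $E_j$, where $i$ is inactive. Hence $V_j\perp V_i$, so the projections commute, and $(I-P_i)(I-P_j)=0$.

\medskip
Finally, let $S\neq\emptyset$ and $Q_S\neq0$. By Case 2, the sets $E_j$, $j\in S$, form a chain. If $E_i$ is its smallest member, then $S\subseteq\mathrm{up}(i)$, and Case 1 gives equality.
\end{proof}

A space with one real dimension is laminar. So on any $\sX$, a blind kernel that involves only one real dimension is modular. Sums and products of modular kernels are modular, because $k_Sk'_{S'}$ is a component for $S\cup S'$. Thus sums and products stay modular however the individual blind kernels are chosen.

\section{Analytic Combinations}

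Now let the hierarchy be arbitrary. We call a kernel \emph{stationary} if it has the form
\[
k(\v{x},\v{x}')=\varphi_{c(\v{x}),c(\v{x}')}(\v{x}_\sR-\v{x}'_\sR)
\]
with continuous functions $\varphi_{c,c'}$. We call a stationary blind kernel \emph{extendable} if it is the restriction of a stationary blind kernel on the space in which every $[0,1]$ is replaced by $\reals$. For continuous $\kappa$, the kernels of \cite{HO} and the arc kernel of \cite{Swersky} are extendable, since the arcs on which they are built continue to full circles.

When $i$ is active in both inputs, $d_i^2=2\omega_i^2\bigl(1-\cos\pi\rho_i(x_i-x_i')\bigr)$. So a permitted combination with real-analytic $F$ has real-analytic $\varphi_{c,c'}$, and the next proposition implies Theorem \ref{thm:main}(b). Its proof follows the classical approach to extension problems through commuting translations \cite{Devinatz,JN}.

\begin{prop}\label{prop:analytic}
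Let $k$ be stationary and blind. Suppose that $k$ is extendable, or that every $\varphi_{c,c'}$ is real-analytic on $(-1,1)^\sR$. Then there is a positive semi-definite matrix of measures $(M_{c,c'})$ on $\reals^\sR$ such that
\begin{equation}\label{eq:spectral}
\varphi_{c,c'}(h)=\sum_{S\subseteq A_c\cap A_{c'}}\int_{\Xi_S}e^{\im\xi\cdot h}\,M_{c,c'}(d\xi),
\qquad \Xi_S=\{\xi:\xi_i\neq0\text{ iff }i\in S\},
\end{equation}
and $k$ is modular.
\end{prop}
\begin{proof}
Write $g_c(u)$ for $g$ on branch $c$ at real coordinates $u$. We first find a strongly continuous group of orthogonal operators $U_t$, $t\in\reals^\sR$, with $U_tg_c(u)=g_c(u+t)$ whenever $u$ and $u+t$ lie in $\Omega=(0,1)^\sR$.

\medskip\noindent Case 1: $k$ is extendable. Take the translations on the closed span of the extended process.

\medskip\noindent Case 2: the $\varphi_{c,c'}$ are analytic. For some $C$ and all multi-indices $\alpha$, the mean-square derivatives satisfy
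\[
\|\partial^\alpha g_c(u)\|^2=|\partial^{2\alpha}\varphi_{c,c}(0)|\le C^{2|\alpha|+1}(2\alpha)!\le C(2C)^{2|\alpha|}(\alpha!)^2 .
\]
Hence $u\mapsto\langle g_c(u),v\rangle$ is analytic on $\Omega$ for each $v\in H$. It follows that the vectors $g_c(u)$, with $c$ arbitrary and $u$ in any non-empty open subset of $\Omega$, have dense span in $H$.

For $t\in(-1,1)^\sR$, the map $g_c(u)\mapsto g_c(u+t)$, $u\in\Omega\cap(\Omega-t)$, preserves inner products. By density of its domain and range, it extends to an orthogonal operator $U_t$. If $|t_i|+|t_i'|<1$ for all $i$, then $U_{t+t'}$ and $U_tU_{t'}$ agree on the $g_c(u)$ for an open set of $u$, and so are equal. Setting $U_t=(U_{t/m})^m$ for large $m$ extends this family to a group. It is strongly continuous because each $g_c$ is continuous.

\medskip
In both cases, Stone's theorem gives $U_t=\int e^{\im\xi\cdot t}\,\Pi(d\xi)$ for a projection-valued measure $\Pi$ on the complexified space. Let $u_0$ be the centre of $\Omega$ and $v_c=g_c(u_0)$, so that $g_c(u)=U_{u-u_0}v_c$. Put $M_{c,c'}(\cdot)=\langle\Pi(\cdot)v_c,v_{c'}\rangle$. If $i\notin A_c$, translations in direction $i$ fix $v_c$, so $\Pi(\{\xi_i\neq0\})v_c=0$. Hence $M_{c,c'}$ vanishes on $\Xi_S$ unless $S\subseteq A_c\cap A_{c'}$, which gives \eqref{eq:spectral}. The real part of the integral over $\Xi_S$ is a kernel that depends on $h$ only through $h_S$, and we take it as $k_S$.
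\end{proof}

\section{Non-Laminar Hierarchies}

We begin with the two upper bounds in Theorem \ref{thm:main}(c).

\begin{prop}\label{prop:upper}
If $k$ is modular, then $\red(k)\le1$. If $k$ is blind, then $\red(k)\le w$.
\end{prop}
\begin{proof}
Fix branches and a contrast $L$ as in Definition \ref{def:red}.

\medskip\noindent Case 1: $k$ is modular. The $r_a$ depend only on $k$, so we may take $g=\sum_Sg_S$, with the $g_S$ in mutually orthogonal spaces $H_S$. Then $Lg=\sum_{S\subseteq A_{c_0}}Lg_S$, and the values of $g$ on branch $c_a$ lie in $\bigoplus_{S\subseteq A_{c_a}}H_S$. Hence
\[
r_a\|Lg\|^2\le\sum_{S\subseteq S_a}\|Lg_S\|^2 .
\]
If $S\subseteq S_a\cap S_b$ with $a\neq b$, then $Lg_S=0$. So when we sum over $a$, each non-zero term appears at most once, and $\sum_ar_a\le1$.

\medskip\noindent Case 2: $k$ is blind. Suppose that $S_a\subseteq S_b$ for some $b\neq a$. For $\v{x}'$ on branch $c_a$, the function $k(\cdot,\v{x}')$ on branch $c_0$ depends only on $\v{x}_{S_a}=\v{x}_{S_a\cap S_b}$. So $L$ annihilates it, and $r_a=0$. The remaining sets $S_a$ are pairwise incomparable, so there are at most $w$ of them, and each has $r_a\le1$.
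\end{proof}

Each $r_a$ is a supremum of squared correlations between $Lg$ and finite linear combinations of values of $g$. The bound $\red(k)\le1$ therefore also holds for pointwise limits of modular kernels.

A small example shows how it can fail. Take two real parameters with independent switches. Let $\zeta_1,\zeta_2\in\reals^2$ be unit vectors with inner product $r\in(0,1)$, and let $\zeta_1^*,\zeta_2^*$ be the dual basis. Set $g(\v{x})=x_1\zeta_1^*+x_2\zeta_2^*$ if both parameters are active, $g(\v{x})=\zeta_i$ if only $i$ is active, and $g(\v{x})=0$ otherwise. The resulting kernel is blind. The contrast $g(1,1)-g(0,0)=(\zeta_1+\zeta_2)/(1+r)$ gives $r_1+r_2=1+r$.

This example is analytic, so by Proposition \ref{prop:analytic} it is not stationary, and in particular it is not a permitted combination. To obtain permitted combinations, we first work on a grid, and then lift the result to $\sX$ one dimension at a time.

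Let $Y=\{*,-1,0,1\}$, where $*$ stands for ``inactive''. The \emph{type} of a pair in $Y$ is
\[
\tau(y,y')=\begin{cases}
\off & \text{if } y=y'=*,\\
\mix & \text{if exactly one of $y,y'$ is $*$,}\\
|y-y'| & \text{otherwise.}
\end{cases}
\]
Let $T=\{\off,\mix,0,1,2\}$. We identify a function $K\colon T^n\to\reals$ with the symmetric matrix, indexed by $Y^n$, whose entries are $K\bigl(\tau(y_1,y_1'),\dots,\tau(y_n,y_n')\bigr)$. For $A\subseteq[n]=\{1,\dots,n\}$, let $Y_A\cong\{-1,0,1\}^A$ be the set of points of $Y^n$ whose active coordinates are exactly $A$.

\begin{prop}\label{prop:grid}
Let $S_1,\dots,S_N\subseteq[n]$, $N\ge2$, be pairwise incomparable, with $\bigcap_{a=1}^N S_a=\emptyset$. Let $S_0=[n]$ and $\varepsilon>0$. Then there are a positive definite $K\colon T^n\to\reals$ and vectors $L_a$ supported on $Y_{S_a}$ such that
\begin{equation}\label{eq:gram}
L_a\tr KL_b=1+\varepsilon\indicator_{a=b},\qquad 0\le a,b\le N,
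\end{equation}
and $L_0$ annihilates every function of $y_{S_a\cap S_b}$, for $1\le a<b\le N$.
\end{prop}
\begin{proof}
We first meet \eqref{eq:gram} without regard to positivity, and then add a large matrix whose null space is spanned by the $L_a$. Note that $S_1,\dots,S_N$ are non-empty proper subsets of $[n]$.

\medskip\noindent Step 1: the vectors. For a vector $v$ on $Y_A$, put $\hat v(\theta)=\sum_yv(y)e^{\im\theta\cdot y}$, $\theta\in\reals^A$. Write $s_i=1-\cos\theta_i$ and $s^U=\prod_{i\in U}s_i$. Define real vectors $L_a$ by
\[
\hat L_0=p(s):=\sum_{a=1}^Ns^{S_a}-Ns^{[n]},\qquad
\hat L_a=\prod_{i\in S_a}\cos\theta_i\quad(a\ge1).
\]
For $1\le a<b\le N$, none of $S_0,\dots,S_N$ is contained in $S_a\cap S_b$. So $\hat L_0(\theta)=0$ whenever $\theta$ is supported on $S_a\cap S_b$, which is the annihilation property.

\medskip\noindent Step 2: the inner products. For $\tau\in T^n$, let $J=\{i:\tau_i\in\{0,1,2\}\}$ and $J'=\{i:\tau_i=\mix\}$. With $a,b\ge1$ and $a\ne b$, define
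\[
K^0(\tau)=\begin{cases}
(1+\varepsilon)\|L_0\|^{-2}\,\indicator_{\tau=(0,\dots,0)} & \text{if }(J,J')=([n],\emptyset),\\
1+\varepsilon & \text{if }(J,J')=(S_a,\emptyset),\\
(-2)^{-|S_a|}\prod_{i\in S_a}(-1)^{\tau_i} & \text{if }(J,J')=(S_a,[n]\setminus S_a),\\
1 & \text{if }(J,J')=(S_a\cap S_b,\,S_a\mathbin{\triangle}S_b),\\
0 & \text{otherwise.}
\end{cases}
\]
By incomparability, different lines never apply to the same $\tau$. For $a\ge1$, the entries of $L_a$ sum to $1$. Also, taking $\theta_i=\pi$ on $S_a$ and $\theta_i=0$ elsewhere,
\[
L_0\tr K^0L_a=(-2)^{-|S_a|}\hat L_0(\theta)\hat L_a(\theta)=(-2)^{-|S_a|}\,2^{|S_a|}\,(-1)^{|S_a|}=1 .
\]
Thus $K^0$ satisfies \eqref{eq:gram}. In particular, it is positive definite on the subspace $\mathcal{L}=\operatorname{span}(L_0,\dots,L_N)$.

\medskip\noindent Step 3: $p$ is irreducible. Suppose that $p=p'p''$ with non-constant factors. As $p$ has degree one in every variable, the factors involve complementary sets of variables $V'$ and $V''$, and the monomials of $p$ are exactly the products of theirs. So $p'$ contains $s^{V'}$ and $p''$ contains $s^{V''}$. No variable divides $p$, because $\bigcap_aS_a=\emptyset$. Hence the factors also contain monomials $s^{U'}$ and $s^{U''}$ with $U'\subsetneq V'$ and $U''\subsetneq V''$. Then $U'\cup U''\subsetneq U'\cup V''$ are both among $S_1,\dots,S_N$, a contradiction.

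\medskip\noindent Step 4: a positive semi-definite $W\colon T^n\to\reals$ with null space $\mathcal{L}$. We set $W(\tau)=0$ if any $\tau_i=\mix$. Then $W$ is block diagonal, and its block $W_A$ on $Y_A$ may be any function of $h_i=|y_i-y_i'|$, $i\in A$.

\medskip\noindent Case 1: $A$ is none of $S_0,\dots,S_N$. We take $W_A$ to be the identity.

\medskip\noindent Case 2: $A=S_a$ with $a\ge1$. We take
\[
W_A(h)=\sum_{i\in A}\cos(\pi h_i/2)\prod_{j\in A\setminus\{i\}}\indicator_{h_j=0}.
\]
The $3\times3$ matrix $\cos(\pi(y-y')/2)$ is positive semi-definite, with null space spanned by $(1,0,1)$. The $i$th summand is this matrix in the $i$th tensor factor and the identity in the others. So the null space of $W_A$ is spanned by $(1,0,1)^{\otimes A}$, a multiple of $L_a$.

\medskip\noindent Case 3: $A=[n]$. Write $p=s_1p_1+p_0$, with $p_0$ and $p_1$ free of $s_1$. At $s=(1,\dots,1)$ we have $p=0$ and $p_1=|\{a\ge1:1\in S_a\}|-N\neq0$. So over a small open cube $O\subset\reals^{n-1}$ around $(1,\dots,1)$, the graph $\Gamma=\{s_1=-p_0/p_1\}$ lies in $(0,2)^n$. On $\Gamma$, put $\theta_i=\arccos(1-s_i)\in(0,\pi)$, and take
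\[
W_A(h)=\int_O\prod_{i=1}^n\cos(\theta_ih_i)\,ds_2\cdots ds_n .
\]
For a real vector $v$, this gives
\[
v\tr W_Av=2^{-n}\int_O\ \sum_{\text{signs}}\bigl|\hat v(\pm\theta_1,\dots,\pm\theta_n)\bigr|^2\,ds_2\cdots ds_n\ \ge0,
\]
with equality for $v=L_0$. Conversely, suppose that equality holds for $v$. Expand
\[
\hat v(\theta)=\sum_{U\subseteq[n]}q_U(s)\prod_{i\in U}(\im\sin\theta_i),
\]
where $q_U$ is a real polynomial that has degree at most one in each variable and is free of $s_i$ for $i\in U$. On $\Gamma$, this sum vanishes for all choices of signs, and no $\sin\theta_i$ is zero. So every $q_U$ vanishes on $\Gamma$.

Write $q_U=s_1q_1+q_0$, with $q_0$ and $q_1$ free of $s_1$. The polynomial $q_0p_1-q_1p_0$ vanishes on $O$, hence identically, and so $p_1q_U=q_1p$. Since $p$ is irreducible and does not divide $p_1$, it divides $q_U$. As $p$ has degree one in every variable, $q_U=0$ for $U\neq\emptyset$, and $q_\emptyset$ is a constant multiple of $p$. Thus $v$ is a multiple of $L_0$.

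\medskip\noindent Step 5: conclusion. Let $K=K^0+\lambda W$, which still satisfies \eqref{eq:gram}. In the decomposition $\mathcal{L}\oplus\mathcal{L}^\perp$, the first diagonal block of $K$ is positive definite. Its Schur complement is a fixed matrix plus $\lambda W|_{\mathcal{L}^\perp}$, which is positive definite for large $\lambda$.
\end{proof}

For the lift, let $Z=\{*\}\cup[0,1]$, and let $d$ be the pseudometric on $Z$ of one real dimension, with parameters $\omega$ and $\rho$. The following proposition is proved in the appendix.

\begin{prop}\label{prop:lift}
For every small $\eta>0$, there are functions $f_\tau(d)$, $\tau\in T$, which are $C^\infty$ in $d^2$, and finitely supported measures $\mu_y$ on $Z$, $y\in Y$, with these properties.
\begin{enumerate}
\item[(i)] If $B_\tau$, $\tau\in T$, are symmetric matrices and the block matrix $(B_{\tau(y,y')})_{y,y'\in Y}$ is positive semi-definite, then $\sum_\tau f_\tau(d(z,z'))B_\tau$ is a positive semi-definite matrix-valued kernel on $Z$.
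\item[(ii)] $\mu_*$ is the unit mass at $*$, and $\mu_{-1},\mu_0,\mu_1$ are supported on $[0,1]$ and have equal total mass.
\item[(iii)] $\iint f_\tau(d(z,z'))\,\mu_y(dz)\,\mu_{y'}(dz')\to\indicator_{\tau(y,y')=\tau}$ as $\eta\to0$.
\end{enumerate}
\end{prop}

We can now complete the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:lower}
The supremum of $\red(k)$ over permitted combinations with $F\in C^\infty$ is $w$.
\end{prop}
\begin{proof}
The upper bound is in Proposition \ref{prop:upper}. If $w=1$, take $k\equiv1$, $N=1$ and a unit mass as $L$. Otherwise let $N=w$, and choose branches $c_0,\dots,c_N$ for which the sets \eqref{eq:traces} are pairwise incomparable. Relabel $A_{c_0}\setminus\bigcap_aS_a$ as $[n]$. The sets $S_a\cap[n]=A_{c_a}\cap[n]$ satisfy the hypotheses of Proposition \ref{prop:grid}. Fix $\varepsilon>0$, and let $K,L_0,\dots,L_N$ be as given there. Apply Proposition \ref{prop:lift} in each dimension $i\in[n]$ to obtain $f_{i,\tau}$ and $\mu_{i,y}$, and set
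\begin{equation}\label{eq:k}
k(\v{x},\v{x}')=\sum_{\tau\in T^n}K(\tau)\prod_{i=1}^nf_{i,\tau_i}\bigl(d_i(\v{x},\v{x}')\bigr).
\end{equation}
This is a $C^\infty$ function of the $d_i^2$.

To see that $k$ is positive semi-definite, define $K_j$ on pairs of points of $Z^j\times Y^{n-j}$ by the sum \eqref{eq:k}, with the $i$th factor replaced by $\indicator_{\tau(y_i,y_i')=\tau_i}$ for each $i>j$. Then $K_0=K$. Suppose that $K_{j-1}$ is positive semi-definite, and fix finitely many settings of the coordinates other than $j$. On these, $K_{j-1}$ is a block matrix $(B_{\tau(y_j,y_j')})$ with symmetric blocks, and $K_j$ is $\sum_\tau f_{j,\tau}(d_j)B_\tau$. So $K_j$ is positive semi-definite by (i). Finally, $k$ is $K_n$ composed with the map $\sX\to Z^n$ that records $x_i$ if $i$ is active and $*$ otherwise.

Now put
\[
\Lambda_a=\sum_yL_a(y)\,\mu_{1,y_1}\otimes\dots\otimes\mu_{n,y_n},\qquad a=0,\dots,N.
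\]
We regard $\Lambda_a$ as a measure on branch $c_a$ by setting the real coordinates outside $A_{c_a}\cap[n]$ to $0$. Let $1\le a<b\le N$. By (ii), the integral of a function of $\v{x}_{S_a\cap S_b}$ against $\bigotimes_i\mu_{i,y_i}$ depends on $y\in Y_{[n]}$ only through $y_{S_a\cap S_b\cap[n]}$. Hence $\Lambda_0$ is a contrast. By (iii) and \eqref{eq:gram}, for all $0\le a,b\le N$,
\[
\langle\Lambda_ag,\Lambda_bg\rangle\longrightarrow L_a\tr KL_b=1+\varepsilon\indicator_{a=b}\qquad\text{as }\eta\to0 .
\]
Since $r_a$ is at least the squared correlation of $\Lambda_0g$ and $\Lambda_ag$, we get $\liminf_{\eta\to0}\red(k)\ge w/(1+\varepsilon)^2$. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

So every non-laminar space has permitted combinations that cannot be reached by sums, products and limits from any blind kernels for individual dimensions. With $n$ independent switches, one contrast can be predicted almost perfectly from each of $\binom{n}{\lfloor n/2\rfloor}$ branches separately. Under any modular kernel, the same branches explain on average at most a fraction $1/\binom{n}{\lfloor n/2\rfloor}$ of its variance. The kernels \eqref{eq:k} have very short length scales, and we make no claim about their value as practical priors.

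\appendix

\section{Proof of the lifting properties}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
Let $h(d)=\frac{2}{\pi\rho}\arcsin\frac{d}{2\omega}$, which maps $[0,2\omega]$ onto $[0,1/\rho]$, and let $h_*=1/(3\rho)\ge1/3$. Then $h(d(z,z'))$ equals $0$ if both points are $*$, equals $h_*$ if exactly one is, and equals $|z-z'|$ otherwise. A function of $d$ therefore cannot distinguish the first two cases from active pairs at lags $0$ and $h_*$. We use very narrow bumps to give these lags the right values.

Let $\psi\ge0$ be smooth, with compact support in $(0,\eta)$ and $\int\psi^2=1$. Put $\nu=\int\psi$, so that $\nu^2\le\eta$. The function $\beta(h)=\int\psi(u)\psi(u+h)\,du$ is smooth, even, non-negative and positive definite. It is supported in $(-\eta,\eta)$, with $\beta(0)=1$ and $\int\beta=\nu^2$. Set
\[
\ell=\tfrac13+\eta,\qquad\sigma=\eta\nu/\sqrt\ell,\qquad\gamma(h)=\beta(h/\sigma^2),
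\]
and define
\begin{align}
\Phi(h)={}&\eta^2\sum_{j=-2}^2\beta(h-j\ell)B_{|j|}+\gamma(h)B_\off\nonumber\\
&+\sigma\gamma(h)(B_\off+B_0)+\sigma\bigl(\gamma(h-h_*)+\gamma(h+h_*)\bigr)B_\mix .\label{eq:phi}
\end{align}
Let $f_\tau(d)$ be the coefficient of $B_\tau$ in $\Phi(h(d))$.

For small $\eta$, we have $\sigma<1$, and $\Phi$ vanishes near $1/\rho$. So each $f_\tau$ extends to a smooth even function of $d\in\reals$, and such a function is a smooth function of $d^2$ \cite{Whitney}. For small $\eta$, we also have $|h_*-j\ell|\ge\eta$ for $|j|\le2$: if $h_*=j/3$ the distance is $j\eta$, and otherwise it has a positive limit. Hence
\begin{equation}\label{eq:values}
\Phi(0)=B_\off+\eta^2B_0+\sigma(B_\off+B_0),\qquad\Phi(h_*)=\sigma B_\mix .
\end{equation}

To prove (i), factor $B_{\tau(y,y')}=G_y\tr G_{y'}$. For $u\in[0,\ell)$ and $z\in[0,1]$, put
\[
\Psi_*(u)=\ell^{-1/2}G_*,\qquad
\Psi_z(u)=\eta\sum_{y=-1}^1\psi\bigl(u+(y+1)\ell-z\bigr)G_y .
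\]
The kernel $C(z,z')=\int_0^\ell\Psi_z(u)\tr\Psi_{z'}(u)\,du$ is positive semi-definite on $Z$. We show that the remainder $\Phi(h(d(z,z')))-C(z,z')$ is too. Note that $\psi(\cdot-z)$ is supported in $(0,3\ell)$ for all $z\in[0,1]$.

\medskip\noindent Case 1: $z=z'=*$. Here $C=B_\off$. By \eqref{eq:values}, the remainder is $\eta^2B_0+\sigma(B_\off+B_0)$, which is positive semi-definite.

\medskip\noindent Case 2: exactly one of $z,z'$ is $*$. Here $C=\eta\nu\ell^{-1/2}B_\mix=\sigma B_\mix$, so the remainder is zero.

\medskip\noindent Case 3: $z,z'\in[0,1]$. Let $h=z-z'$. Grouping the terms of $C$ by $j=y-y'$ and substituting $t=u+(y+1)\ell$ gives
\[
C(z,z')=\eta^2\sum_{j=-2}^2B_{|j|}\int_\reals\psi(t-z)\psi(t-j\ell-z')\,dt
=\eta^2\sum_{j=-2}^2\beta(h-j\ell)B_{|j|}.
\]
The remainder is therefore
\[
\gamma(h)B_\off+\frac\sigma2\sum_\pm\Bigl(\gamma(h)\pm\frac{\gamma(h-h_*)+\gamma(h+h_*)}2\Bigr)\bigl(B_\off+B_0\pm2B_\mix\bigr).
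\]
The scalar factors in the sum have Fourier transforms $\hat\gamma(\xi)(1\pm\cos\xi h_*)\ge0$, and the matrix factors equal $(G_*\pm G_0)\tr(G_*\pm G_0)$. So the remainder is positive semi-definite on $[0,1]$.

\medskip
The remainder is thus block diagonal with positive semi-definite blocks, which proves (i).

For (ii) and (iii), let $\mu_*$ be the unit mass at $*$. For $y\neq*$, first let $\mu_y$ be $\sigma^{-1}$ times the uniform probability measure on $I_y=[\frac{y+1}3,\frac{y+2}3]$. We treat the $B_\tau$ as formal symbols, and show that the integral of $\Phi(h(d))$ against $\mu_y\otimes\mu_{y'}$ tends to $B_{\tau(y,y')}$, coefficient by coefficient.

If $y$ or $y'$ is $*$, this follows from \eqref{eq:values}. Otherwise, the terms of \eqref{eq:phi} that contain $\gamma$ contribute $O(\sigma^{-2}\int\gamma)=O(\nu^2)$, which tends to $0$. The other terms contribute
\[
9\ell\sum_{j=-2}^2B_{|j|}\int_{I_y}\int_{I_{y'}}\nu^{-2}\beta(z-z'-j\ell)\,dz'\,dz .
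\]
As $\nu^{-2}\beta$ is a probability density on $(-\eta,\eta)$, the double integral tends to the length of $I_y\cap(I_{y'}+j/3)$, which is $\frac13\indicator_{j=y-y'}$. Since $9\ell\to3$, the limit is $B_{|y-y'|}$, as required.

Finally, for each fixed $\eta$ the integrands are continuous. So we can replace each $\mu_y$ by a finitely supported measure of the same mass, changing every integral in (iii) by at most $\eta$.
\end{proof}

\end{document}
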